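\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{summary}[theorem]{Summary}
\newcommand{\ks}{\kappa_{\mathrm s}}
\newcommand{\kw}{\kappa_{\mathrm w}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Sharp exponents for the loss of conditioning\\ under rank-completing perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-completing perturbation turns a singular pencil $A-\lambda B$ into a regular one without moving its eigenvalues. We determine how much conditioning this can cost for a simple finite eigenvalue. Let $\|B\|\le1$, let the normal rank be at least two, and let $\kappa$ be the condition number of the eigenvalue under perturbations that keep the minimal indices. The best rank-completing perturbation gives a condition number of at most $\kappa^p$, where $p$ is an explicit function of the minimal indices and the size of the regular part. For every choice of these data, no smaller exponent is possible, even with projection, augmentation, or averaging over several runs. The exponent $3$ occurs for $5\times5$ pencils, and the largest exponent for size $n$ is $\sqrt{2n}+O(1)$. An explicit example shows that the loss also occurs for perturbations of finite size.
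\end{abstract}

\section{Introduction}
We ask how accurately a rank-completing perturbation can recover an eigenvalue of a singular pencil from inexact data. Let $P(\lambda)=A-\lambda B$ be a complex $n\times n$ pencil whose \emph{normal rank}, the largest rank of the matrices $P(\lambda)$, is $n-k<n$. Its finite eigenvalues are the points where the rank falls below $n-k$. Hochstenbach, Mehl, and Plestenjak \cite{HMP1} compute them from
\begin{equation}\label{eq:rc}
P(\lambda)+\tau\,U(D_A-\lambda D_B)V^*,
\end{equation}
where $U,V\in\mathbb C^{n,k}$ have orthonormal columns, $D_A,D_B$ are diagonal, and $\tau\ne0$. This pencil is generically regular, and a test on its eigenvectors picks out the eigenvalues of $P$. Two later variants project $P$ to size $n-k$ or augment it to size $n+k$ \cite{HMP2}.

For a simple finite eigenvalue, the accuracy of these methods is governed by a number $\kw$ that we call the \emph{weak condition number}. It arises from the expansions of De Ter\'an, Dopico, and Moro \cite{DDM}. Lotz and Noferini \cite{LN}, who write it as $1/\gamma$, showed that it controls the effect of most small perturbations. Kressner and Plestenjak \cite{KP} proved that the three methods give a condition number of at least $\kw$, and that random $U$ and $V$ are unlikely to give much more. See also \cite[Sec.~14.4]{EKN} for a recent account.

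These results leave open whether the problem itself is as sensitive as $\kw$ suggests. If the minimal indices of $P$ are known, then the relevant quantity is the \emph{structured condition number} $\ks$, which admits only perturbations that keep these indices. The two numbers can be far apart. For $0<\sigma\le1/10$, the pencil
\begin{equation}\label{eq:five}
\begin{bmatrix}
-\lambda&1&0&0&\sigma\\
0&-\lambda&1&0&0\\
0&0&\sigma-\lambda&1&0\\
0&0&0&-\lambda&0\\
0&0&0&\sigma&0
\end{bmatrix}
\end{equation}
has the eigenvalues $0$ and $\sigma$, and both of its minimal indices are $1$. As we show in Section~\ref{sec:finite}, the eigenvalue $0$ has $\ks\le50/\sigma$ and $\kw\ge1/\sigma^3$. Up to a constant, rank completion therefore at least cubes the condition number, however its parameters are chosen.

In this paper we find the exact extent of this loss. Let $\mathbf m$ and $\mathbf n$ be the lists of right and left minimal indices, and let $r\ge1$ be the size of the regular part. Write $\nu(\mathbf m)$ for the largest number of positive entries of $\mathbf m$ that pairwise differ by at least two, and set
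\begin{equation}\label{eq:p}
p=\nu(\mathbf m)+\nu(\mathbf n)+\min(r-1,1).
\end{equation}
We have $p\ge1$ unless the normal rank is one. For $p\ge1$ and $\|B\|\le1$, we prove that every simple finite eigenvalue satisfies
\[
\ks\le\kw\le\ks^{\,p}.
\]
For every such $\mathbf m$, $\mathbf n$, and $r$, we also construct pencils with $\ks\to\infty$ and $\kw\ge c\,\ks^{\,p}$, where $c>0$ depends only on these data.

Restricted perturbations have a long history. Demmel and K{\aa}gstr\"om \cite{DK} bound the change of the eigenvalues when the dimensions of reducing subspaces are kept, and Stewart \cite{St} treats rectangular pencils that are known to have eigenvalues. The idea that a restriction to a manifold of degenerate problems can remove ill-conditioning goes back to Kahan's work on multiple roots \cite{Ka}. We impose no Jordan structure, so $\ks=\kw$ for regular pencils and the whole gap is due to the singular part. We know of no earlier bound for $\kw$ in terms of $\ks$.

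Section~\ref{sec:prelim} defines the two condition numbers, and Section~\ref{sec:methods} shows which methods attain them. The exponent $p$ is established in Section~\ref{sec:main}. Section~\ref{sec:finite} goes beyond first order for an explicit family, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Here and in Section~\ref{sec:main}, pencils may be rectangular. We write $\|\cdot\|$ for the 2-norm and $\|E-\lambda F\|_F=(\|E\|_F^2+\|F\|_F^2)^{1/2}$. By Kronecker's theorem \cite[Ch.~XII]{Ga}, there are nonsingular constant matrices $K,K'$ with
\begin{equation}\label{eq:kcf}
P=K(G\oplus S)K',
\end{equation}
where $G$ is regular of size $r$, and $S$ is a direct sum of right singular blocks $L_a=[0\ \,I_a]-\lambda[I_a\ \,0]$ and left singular blocks $L_b^\top$. The numbers $a,b\ge0$ are uniquely determined and are the right and left \emph{minimal indices}. Let $\cS(P)$ be the set of pencils with the same size and minimal indices as $P$.

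Throughout, $\lambda_0$ is a simple finite eigenvalue, that is, a simple root of $\det G$. We set
\[
\omega=(1+|\lambda_0|^2)^{1/2},\qquad \phi(\lambda)=(1+\overline\lambda_0\lambda)/\omega,
\]
so that $\phi(\lambda_0)=\omega$ and $\|\phi M\|_F=\|M\|_F$ for constant $M$. No singular block has both a left and a right null vector at $\lambda_0$. Hence the form $z^*Bw$ has rank one on the null spaces of $P(\lambda_0)$, and there are unit null vectors $x,y$ and a number $s>0$ with
\begin{equation}\label{eq:form}
z^*Bw=s\,(z^*y)(x^*w)\qquad\text{whenever }P(\lambda_0)w=0,\ \ z^*P(\lambda_0)=0.
\end{equation}
We call $x$ and $y$ the \emph{principal eigenvectors}. The two condition numbers are
\[
\kw(P)=\frac{\omega}{s},\qquad
\ks(P)=\limsup_{\wh P\to P,\ \wh P\in\cS(P)}\frac{|\wh\lambda-\lambda_0|}{\|\wh P-P\|_F},
\]
where $\wh\lambda$ is the eigenvalue of $\wh P$ nearest to $\lambda_0$. The first one is $1/\gamma(\lambda_0)$ in the notation of \cite{KP}.

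To compute $\ks$ we need the tangent space of $\cS(P)$. The next three lemmas follow the classical reduction in \cite[Ch.~XII]{Ga}; we include the short proofs.

\begin{lemma}\label{lem:syl}
Let the Kronecker form of $R$ consist of right singular blocks with indices at most $a$, and let $P'$ have no right minimal index below $a-1$. Then every pencil $C$ with as many rows as $R$ and as many columns as $P'$ equals $RZ+WP'$ for some constant $Z,W$.
\end{lemma}

\begin{proof}
It suffices to treat $R=L_a$. Let $P'=A'-\lambda B'$, and let $f_j-\lambda g_j$, $z_j$, and $w_j$ denote the rows of $C$, $Z$, and $W$. We have to solve $f_j=z_j+w_jA'$ and $g_j=z_{j-1}+w_jB'$ for $j=1,\dots,a$. Eliminating the $z_j$ leaves
\[
w_jA'-w_{j+1}B'=f_j-g_{j+1},\qquad j=1,\dots,a-1.
\]
If this system were not always solvable, then there would be vectors $h_1,\dots,h_{a-1}$, not all zero, with $A'h_j=B'h_{j-1}$ for $j=1,\dots,a$, where $h_0=h_a=0$. Then $\sum_jh_j\lambda^{j-1}$ is a null vector of $P'$ of degree below $a-1$, a contradiction.
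\end{proof}

Let $\mathcal G$ be the space of pencils $K(G_1\oplus0)K'$, where $G_1$ is any $r\times r$ pencil, and put
\[
\cT(P)=\{WP+PZ+\Gamma:\ W,Z\text{ constant},\ \Gamma\in\mathcal G\}.
\]

\begin{lemma}\label{lem:local}
For small $W$, $Z$, and $\Gamma\in\mathcal G$, the pencil $(I+W)(P+\Gamma)(I+Z)$ lies in $\cS(P)$. Conversely, every $\wh P\in\cS(P)$ with sufficiently small $\varepsilon=\|\wh P-P\|_F$ has this form with $W,Z,\Gamma=O(\varepsilon)$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second we use induction on the number of singular blocks, the regular case being trivial. After an equivalence and possibly a transposition, $P=L_a\oplus P'$, where $a$ is the smallest right minimal index.

The minimal indices determine the dimension of the space of polynomial null vectors of degree at most $a$. Thus $P$ and $\wh P$ have the same rank as maps on vector polynomials of degree at most $a$. It follows that the null vector $(1,\lambda,\dots,\lambda^a,0,\dots,0)^\top$ of $P$ is within $O(\varepsilon)$ of a null vector $\sum_{j=0}^ah_j\lambda^j$ of $\wh P=\wh A-\lambda\wh B$. Take $h_0,\dots,h_a$ and $\wh Bh_0,\dots,\wh Bh_{a-1}$ as the first basis vectors of the domain and the codomain. These changes of basis are $I+O(\varepsilon)$, and they bring $\wh P$ to the form
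\[
\begin{bmatrix}L_a&C\\0&\wh P'\end{bmatrix},\qquad C=O(\varepsilon),\quad \wh P'=P'+O(\varepsilon).
\]
By Lemma~\ref{lem:syl} and continuity, $(Z,W)\mapsto L_aZ+W\wh P'$ has a uniformly bounded right inverse. Further transformations $I+O(\varepsilon)$ therefore remove $C$. Uniqueness of the minimal indices gives $\wh P'\in\cS(P')$, and the induction hypothesis applies.
\end{proof}

Thus $\cT(P)$ is the set of velocities at $P$ of curves in $\cS(P)$, and it does not depend on $K,K'$. With $\Delta=WP+PZ+\Gamma$, the usual expansion for the regular part gives $\wh P-P=\Delta+O(\varepsilon^2)$ and $\wh\lambda-\lambda_0=\ell_P(\Delta)+O(\varepsilon^2)$, where
\[
\ell_P(\Delta)=\frac{z^*\Delta(\lambda_0)w}{z^*Bw}
\]
for any null vectors $w,z$ as in \eqref{eq:form} with $z^*Bw\ne0$. Consequently,
\[
\ks(P)=\max\{|\ell_P(\Delta)|:\ \Delta\in\cT(P),\ \|\Delta\|_F=1\}.
\]
Taking $w=x$ and $z=y$ shows that $\ks\le\kw$. For a regular pencil, $\Delta=\phi\,yx^*$ gives equality.

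Both condition numbers are invariant under unitary equivalence and transposition. They are also unchanged if singular blocks are appended as a direct summand. Indeed, these blocks do not contribute to \eqref{eq:form}, and the leading block of a tangent direction of the sum lies in $\cT(P)$ and determines $\ell$.

\begin{lemma}\label{lem:tri}
Let
\begin{equation}\label{eq:tri}
P=\begin{bmatrix}R&C\\0&P'\end{bmatrix},
\end{equation}
where the Kronecker form of $R$ consists of right singular blocks with indices in $\{a-1,a\}$, and $P'$ has no right minimal index below $a-1$. Then $P$ is equivalent to $R\oplus P'$, and the following statements hold:
\begin{enumerate}
\item Every $\Delta\in\cT(P)$ has $\Delta_{21}=WR+P'Z$ for some constant $W,Z$.
\item If $\Delta_{21}=0$, then $\Delta\in\cT(P)$ if and only if $\Delta_{22}\in\cT(P')$, and in that case $\ell_P(\Delta)=\ell_{P'}(\Delta_{22})$.
\end{enumerate}
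\end{lemma}

\begin{proof}
By Lemma~\ref{lem:syl}, block upper triangular transformations with identity diagonal blocks remove $C$. They do not change $\Delta_{21}$, nor $\Delta_{22}$ if $\Delta_{21}=0$, so we may assume $C=0$. Then $\Delta\in\cT(P)$ means that $\Delta_{22}\in\cT(P')$ and
\[
\Delta_{11}=W_{11}R+RZ_{11},\quad \Delta_{12}=W_{12}P'+RZ_{12},\quad \Delta_{21}=W_{21}R+P'Z_{21}.
\]
By Lemma~\ref{lem:syl}, the first two equations are no restriction. The formula for $\ell_P$ follows by using null vectors supported on the second block.
\end{proof}

\section{Motivation: the accuracy that a method can attain}\label{sec:methods}
Before comparing the two condition numbers, we show that each is the optimum for a class of methods. Let $P$ be $n\times n$ of normal rank $n-k<n$. By a \emph{method} we mean a complex-valued function $\Phi$, defined on all pencils near $P$ and differentiable at $P$ in the real sense, that returns the exact eigenvalue $\wh\lambda$ for all $\wh P\in\cS(P)$ near $P$. Its \emph{sensitivity} is the norm of the derivative $\Phi'(P)$. We call the method \emph{pointwise} if $\Phi'(P)\Delta$ depends only on the matrix $\Delta(\lambda_0)$.

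\begin{example}\label{ex:methods}
Let $H$ be any pencil of normal rank $k$, not necessarily of the form in \eqref{eq:rc}, such that $P+H$ is regular and has $\lambda_0$ as a simple eigenvalue. Let $\Phi(\wh P)$ be the nearby eigenvalue of $\wh P+H$. For $\wh P\in\cS(P)$, the matrix $\wh P(\wh\lambda)+H(\wh\lambda)$ has rank at most $(n-k-1)+k$, so $\Phi$ is a method. By the first-order formula for a simple eigenvalue, it is pointwise, and its sensitivity is the usual condition number of $\lambda_0$ for $P+H$.

The derivative stays the same if $H$ is chosen as a continuous function of the data, because all nearby $H$ of normal rank $k$ give the value $\lambda_0$ at $P$. Similar rank counts show that projection to size $n-k$ and augmentation to size $n+k$ are pointwise methods, provided $\lambda_0$ is a simple eigenvalue of the resulting regular pencil. Weighted averages of pointwise methods are again pointwise.
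\end{example}

For the three methods of \cite{HMP1,HMP2}, the lower bound in the second part of the next result is contained in \cite{KP}.

\begin{proposition}\label{prop:methods}
The smallest sensitivity of a method is $\ks(P)$. The smallest sensitivity of a pointwise method is $\kw(P)$, and it is attained by a perturbation of the form \eqref{eq:rc}.
\end{proposition}

\begin{proof}
For every method, $\Phi'(P)$ agrees with $\ell_P$ on $\cT(P)$, so its norm is at least $\ks$. To attain this value, let $\Phi(P+\Delta)$ be the eigenvalue $\wh\lambda$ of a pencil in $\cS(P)$ nearest to $P+\Delta$. Such a pencil exists for small $\varepsilon=\|\Delta\|_F$, since by Lemma~\ref{lem:local} small closed balls around $P$ meet $\cS(P)$ in compact sets. It has the form $P+\Delta_1+O(\varepsilon^2)$ with $\Delta_1\in\cT(P)$. Let $\Pi$ be the orthogonal projection onto $\cT(P)$. As $\cS(P)$ also contains a pencil $P+\Pi\Delta+O(\varepsilon^2)$, we have
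\[
\|\Delta-\Delta_1\|_F\le\|\Delta-\Pi\Delta\|_F+O(\varepsilon^2).
\]
Hence $\|\Delta_1-\Pi\Delta\|_F^2=O(\varepsilon^3)$, and $\Phi'(P)=\ell_P\circ\Pi$ has norm $\ks$.

Now let $\Phi$ be pointwise. By \eqref{eq:form}, $z^*(yx^*-B/s)w=0$ for all null vectors $w,z$, so
\[
yx^*=B/s+WP(\lambda_0)+P(\lambda_0)Z
\]
for some $W,Z$. The constant pencil $B$ lies in $\cT(P)$ and has $\ell_P(B)=1$, because $P(\lambda)+tB=P(\lambda-t)$. Therefore $\Delta=\phi\,yx^*$ agrees at $\lambda_0$ with $\omega(B/s+WP+PZ)\in\cT(P)$. This gives $\Phi'(P)\Delta=\omega/s=\kw$, while $\|\Delta\|_F=1$.

Finally, let $[V\ \,x]$ and $[U\ \,y]$ be orthonormal bases of the right and left null spaces of $P(\lambda_0)$, and let $D_A-\lambda_0D_B$ be nonsingular. Then \eqref{eq:rc} has rank $n-1$ at $\lambda_0$, with null vectors $x,y$, and $y^*(B+\tau UD_BV^*)x=s\ne0$. So the pencil is regular, and $\lambda_0$ is simple with condition number $\omega/s$.
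\end{proof}

\section{Weak and structured condition numbers of singular pencils}\label{sec:main}
We first bound $\kw$ from above by removing singular blocks in groups, at the cost of one factor $\ks$ per group. We then reverse the process and attach blocks one at a time, so that each multiplies $\kw$ by $1/\sigma$ while $\ks$ stays $O(1/\sigma)$. Both steps use the following tangent directions, which adapt Brauer's rank-one shift of an eigenvalue \cite{Br} to singular pencils.

\begin{lemma}\label{lem:rankone}
Let $P(\lambda_0)w=0$, and let $\chi$ be a scalar polynomial of degree at most one. Then $\Delta=\chi(\lambda)Bwx^*$ lies in $\cT(P)$, and $\ell_P(\Delta)=\chi(\lambda_0)\,x^*w$.
\end{lemma}

\begin{proof}
By linearity we may assume $x^*w\ne0$, so that $y^*Bw\ne0$. Since $(\lambda_0-\lambda)Bwx^*=P(\lambda)wx^*$ lies in $\cT(P)$, it suffices to prove membership for $\chi=1$. By \eqref{eq:form}, the row $x^*-y^*B/s$ vanishes on $\ker P(\lambda_0)$, so it equals $v^*P(\lambda_0)$ for some $v$. Using $P(\lambda_0)=P(\lambda)+(\lambda-\lambda_0)B$, we get
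\[
Bwx^*=s^{-1}Bwy^*B+Bwv^*P(\lambda)-P(\lambda)wv^*B.
\]
The last two terms lie in $\cT(P)$. For the first, note that $A$ and $B$ map $\operatorname{span}(w)$ into $\operatorname{span}(Bw)$, and $\ker(y^*B)$ into $\ker(y^*)$. As $y^*Bw\ne0$, these subspaces split $P$ into a direct sum with a regular $1\times1$ summand. Adding $tBwy^*B$ changes only the constant term of this summand, so the pencil stays in $\cS(P)$. Finally, $\ell_P(\Delta)=y^*\Delta(\lambda_0)x/s=\chi(\lambda_0)x^*w$.
\end{proof}

From now on, primes mark the quantities that belong to $P'$.

\begin{lemma}\label{lem:deflate}
Under the assumptions of Lemma~\ref{lem:tri},
\[
\ks(P')\le\ks(P)\qquad\text{and}\qquad \kw(P)\le\frac{\|B'x'\|}{s'}\,\ks(P).
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:tri} by perturbing only $P'$. Since $R(\lambda_0)$ has full row rank, there is a null vector $w$ of $P(\lambda_0)$ whose second block is $x'$. The vector $z$ with blocks $0$ and $y'$ is a left null vector, and \eqref{eq:form} gives
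\[
s'=z^*Bw\le s\,|x^*w|.
\]
By Lemma~\ref{lem:rankone}, $\phi\,Bwx^*$ lies in $\cT(P)$, and $\ell_P$ takes the value $\omega x^*w$ on it. By Lemma~\ref{lem:tri}, both facts remain true if we replace its first block row by zero. The remaining pencil has norm $\|B'x'\|$. Therefore
\[
\ks(P)\,\|B'x'\|\ge\omega\,|x^*w|\ge\omega s'/s=s'\,\kw(P).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda_0$ be a simple finite eigenvalue of $P=A-\lambda B$, and let $p$ be given by \eqref{eq:p}. If $p\ge1$, then
\[
\ks\le\kw\le(\|B\|/\omega)^{p-1}\,\ks^{\,p}.
\]
If $p=0$, then $\kw=\ks$.
\end{theorem}

\begin{proof}
Minimal indices equal to zero correspond to common null vectors of $A$ and $B$. They split off under a unitary equivalence without changing $\ks$, $\kw$, or $p$. This settles the case $p=0$, and we may assume that all minimal indices are positive.

Let $a-1$ be the smallest right minimal index, and order the Kronecker form so that all right singular blocks with indices $a-1$ or $a$ come first. A QR factorization of $K$ and an RQ factorization of $K'$ show that $P$ is unitarily equivalent to a pencil \eqref{eq:tri} in which $R$ carries exactly these blocks. Since $\|B'\|\le\|B\|$, Lemma~\ref{lem:deflate} gives
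\begin{equation}\label{eq:step}
\kw(P)\le\frac{\|B\|\,\ks(P)}{\omega}\,\kw(P'),\qquad \ks(P')\le\ks(P).
\end{equation}
Repeat this step until no right singular block is left. The number of steps is $\nu(\mathbf m)$: the smallest indices of the removed groups pairwise differ by at least two, and no group contains two indices that do. After transposition, $\nu(\mathbf n)$ further steps remove the left singular blocks.

We end with a regular pencil $G$, for which $\kw(G)=\ks(G)\le\ks(P)$. If $r\ge2$, we have used \eqref{eq:step} exactly $p-1$ times, and the bound follows. If $r=1$, there are $p$ steps. In the last one $P'$ is $1\times1$, so $\|B'x'\|=s'$. By Lemma~\ref{lem:deflate}, the pencil reached after $p-1$ steps then already has $\kw=\ks$, and the bound follows again.
\end{proof}

We turn to sharpness and consider families of real pencils $P=A-\lambda B$ that depend on $\sigma\in(0,1]$ and have fixed size and minimal indices. For the rest of this section, the constants in $O(\cdot)$ do not depend on $\sigma$. A family is \emph{admissible} if $\lambda_0=0$ is a simple eigenvalue and
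\[
\|A\|\le\sqrt2,\qquad \|B\|=1,\qquad \|A^+\|=O(1),\qquad \ks(P)=O(1/\sigma),
\]
where $A^+$ is the pseudoinverse. It is \emph{$a$-injective} if there is a $c>0$ such that $\|Pg\|\ge c\|g\|$ for all $\sigma$ and all vector polynomials $g$ of degree at most $a$. Here the norm of a polynomial is that of its coefficient vector.

If an admissible family has $B^*B=I$, then it is $a$-injective for every $a$. Indeed, the coefficients of $f=Pg$ satisfy $\|g_j\|\le\|f_{j+1}\|+\|A\|\,\|g_{j+1}\|$. The next lemma is the main step of the construction.

\begin{lemma}\label{lem:extend}
Let $a\ge1$, and let $P'$ be admissible and $a$-injective, with real principal right eigenvector $x'$. Define
\[
P=\begin{bmatrix}R&e_1x'^*\\0&P'\end{bmatrix},\qquad
R=[0\ \,\diag(\sigma,1,\dots,1)]-\lambda\,[I_a\ \,0].
\]
Then $P$ is equivalent to $L_a\oplus P'$, it is admissible, and $\kw(P)\ge\kw(P')/\sigma$. If $a\ge2$, then $P$ is $(a-2)$-injective.
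\end{lemma}

\begin{proof}
The pencil $R$ is equivalent to $L_a$ and has the null vector $h=(\sigma,\lambda,\dots,\lambda^a)^\top$. Since all right minimal indices of $P'$ exceed $a$, Lemma~\ref{lem:tri} applies and gives the equivalence. Clearly $\|B\|=1$. From $A'x'=0$ we get
\[
AA^*=\diag(1+\sigma^2,1,\dots,1)\oplus A'A'^*,
\]
so the bounds on $A$ and $A^+$ are inherited from $A'$.

\emph{Injectivity.} For no $\sigma\in[0,1]$ does $R$ have a nonzero null vector of degree at most $a-2$; at $\sigma=0$ its polynomial null vectors are the multiples of $h/\lambda$. By compactness, $R$ is $(a-2)$-injective. Block back substitution gives the same for $P$.

\emph{The weak condition number.} Let $w$ and $z$ be unit right and left null vectors of $A$, with second blocks $w'$ and $z'$. The first block of $z$ is zero, and $w',z'$ are null vectors of $A'$. The first row of $Aw=0$ shows that $|x'^*w'|\le\sigma$. By \eqref{eq:form} for $P'$, we have $|z^*Bw|=|z'^*B'w'|\le\sigma s'$. Hence $s\le\sigma s'$.

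\emph{The structured condition number.} Let $\Delta\in\cT(P)$ with $\|\Delta\|_F=1$. By Lemma~\ref{lem:tri},
\begin{equation}\label{eq:d21}
\Delta_{21}=WR+P'Z,\qquad W=[w_1\ \dots\ w_a],\quad Z=[z_0\ \dots\ z_a].
\end{equation}
Multiplying by $h$ gives $\Delta_{21}h=P'(\sigma z_0+\lambda z_1+\dots+\lambda^az_a)$, so $z_0=O(1/\sigma)$ by $a$-injectivity. The first column of \eqref{eq:d21} is $A'z_0-\lambda(w_1+B'z_0)$, and both of its coefficients are $O(1)$. Let $v$ be the orthogonal projection of $z_0$ onto $\ker A'$. Since $\|A'^+\|=O(1)$, we have $z_0=v+O(1)$, and so
\[
A'v=0,\qquad v=O(1/\sigma),\qquad w_1=-B'v+O(1).
\]
Now subtract from $\Delta$ the direction
\[
\begin{bmatrix}0&0\\W&0\end{bmatrix}P+P\begin{bmatrix}0&0\\Z&0\end{bmatrix}
=\begin{bmatrix}e_1x'^*Z&0\\\Delta_{21}&w_1x'^*\end{bmatrix},
\]
which lies in $\cT(P)$ and on which $\ell_P$ vanishes. The difference is block upper triangular, with second diagonal block
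\[
\Delta_{22}-w_1x'^*=B'vx'^*+\Delta',\qquad \Delta'=O(1).
\]
This block lies in $\cT(P')$ by Lemma~\ref{lem:tri}. So does $B'vx'^*$ by Lemma~\ref{lem:rankone}, and hence so does $\Delta'$. The same two lemmas give
\[
\ell_P(\Delta)=x'^*v+\ell_{P'}(\Delta')=O(1/\sigma)+O(\ks(P'))=O(1/\sigma).\qedhere
\]
\end{proof}

The last step explains the gap. Removing $R$ can magnify the perturbation of $P'$ by $1/\sigma$, but only in the directions $B'vx'^*$, and these are not magnified a second time. The effects of the blocks thus add in $\ks$, whereas they multiply in $\kw$.

\begin{theorem}\label{thm:lower}
Let lists $\mathbf m,\mathbf n$ of nonnegative integers and $r\ge1$ be given, with $p\ge1$. There are a constant $c_0$, depending only on these data, and real pencils $P_\sigma=A-\lambda B$, $0<\sigma\le1$, with the following properties. The minimal indices are $\mathbf m$ and $\mathbf n$, the regular part has size $r$, $\|A\|\le\sqrt2$, $\|B\|=1$, and $0$ is a simple eigenvalue with
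\[
\sigma^{-1}\le\ks\le c_0\,\sigma^{-1},\qquad \kw\ge\sigma^{-p}.
\]
\end{theorem}

\begin{proof}
We start from
\[
G=[-\lambda]\quad\text{if }r=1,\qquad
G=\left(\begin{bmatrix}0&1\\0&\sigma\end{bmatrix}\oplus I_{r-2}\right)-\lambda I_r\quad\text{if }r\ge2.
\]
Here $\ks=\kw$ equals $1$ and $\sqrt{1+\sigma^2}/\sigma$, respectively. So $G$ is admissible and $a$-injective for every $a$.

Select $\nu(\mathbf n)$ positive entries of $\mathbf n$ that pairwise differ by at least two, and apply Lemma~\ref{lem:extend} to them in decreasing order. The spacing provides the injectivity needed at each step. The resulting coefficient $B$ has orthonormal rows. The transposed family is therefore admissible and again $a$-injective for every $a$, and it has the selected numbers as its left minimal indices. In the same way, attach $\nu(\mathbf m)$ selected entries of $\mathbf m$ as right minimal indices.

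The family obtained is admissible and has $\kw\ge\sigma^{-p}$. Append the singular blocks for all unused indices as a direct summand, which changes neither condition number. Theorem~\ref{thm:upper} then gives $\ks\ge\sigma^{-1}$.
\end{proof}

\begin{summary}
Consider square singular pencils with $\|B\|\le1$ and with given $\mathbf m$, $\mathbf n$, and $r$, where $p\ge1$. For each simple finite eigenvalue, some perturbation \eqref{eq:rc} has sensitivity at most $\ks^{\,p}$. On the pencils $P_\sigma$, every pointwise method has sensitivity at least $(\ks/c_0)^p$, whereas the best method has sensitivity $\ks$. Three cases deserve mention:
\begin{enumerate}
\item \emph{No loss.} If all minimal indices are zero, then $\kw=\ks$. This covers the bivariate polynomial system in \cite[Sec.~7]{HMP1}.
\item \emph{Square or cube.} If the indices on each side differ by at most one, as they do for $k=1$, then $p\le3$. For $r\ge2$, we then have $p=2$ if positive indices occur on one side only, and $p=3$ if they occur on both.
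\item \emph{Higher powers.} The entries of $\mathbf m$ sum to at least $\nu(\mathbf m)^2$, and likewise for $\mathbf n$, so $p\le1+\sqrt{2n}$. The indices $1,3,\dots,2j-1$ on both sides give $p=2j+1$ for every $n\ge2j^2+j+2$. The largest exponent for size $n$ is therefore $\sqrt{2n}+O(1)$.
\end{enumerate}
For uniformly distributed complex $U$ and $V$, the sensitivity of \eqref{eq:rc} is $\kw$ times a random factor whose distribution depends only on $k$ \cite[Sec.~4]{KP}. The same exponent thus governs the randomized algorithm.
\end{summary}

\section{An example with perturbations of finite size}\label{sec:finite}
So far all statements have been of first order. We now give a family for which the loss can be proved for data errors of a stated size. Let $m\ge1$, $d=3m+1$, $n=d+1$, and $0<\sigma\le1/(10m)$. With the upper triangular nilpotent Jordan block $J_d$, define
\begin{equation}\label{eq:family}
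P=\begin{bmatrix}T-\lambda I_d&\sigma e_m\\ \sigma e_{2m+2}^\top&0\end{bmatrix},\qquad
T=J_d+\sigma e_{2m+1}e_{m+2}^\top.
\end{equation}
For $m=1$ this is \eqref{eq:five}. One checks that $Ph=0$ and $f^\top P=0$ for
\[
h=(\sigma,\sigma\lambda,\dots,\sigma\lambda^{m-1},0,\dots,0,\lambda^m)^\top,\qquad
f=(0,\dots,0,\sigma\lambda^{m-1},\dots,\sigma\lambda,\sigma,\lambda^m)^\top.
\]
Moreover, $\det(\lambda I-T)=\lambda^{2m}g(\lambda)$ with $g(\lambda)=\lambda^{m+1}-\sigma\lambda$. Hence $k=1$, both minimal indices equal $m$, and
\begin{equation}\label{eq:adj}
\adj P=(-1)^d\,g\,hf^\top.
\end{equation}
The eigenvalues are $0$ and the $m$th roots of $\sigma$, and all are simple. The right null space of $P(0)$ has the orthogonal basis $e_1$, $e_n-\sigma e_{m+1}$, and the left one has the orthogonal basis $e_d$, $e_n-\sigma e_{2m+1}+\sigma^2e_{m+1}$. In these bases the only nonzero entry of the form \eqref{eq:form} is $-\sigma^3$. So the eigenvalue $0$ has $\kw\ge\sigma^{-3}$. The first part of the next theorem gives $\ks\le10n/\sigma$.

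\begin{theorem}\label{thm:finite}
For the pencil \eqref{eq:family} and $\varepsilon>0$, the following statements hold:
\begin{enumerate}
\item If $\wh P\in\cS(P)$ and $\|\wh P-P\|_F\le\varepsilon\le\sigma^2/(100n)$, then $\wh P$ has an eigenvalue of modulus at most $10n\varepsilon/\sigma$.
\item Let $P_\varepsilon=P+\varepsilon e_de_1^\top$ and $\rho=\frac12\sigma^{1/m}$. Let $\mu(\lambda)=\tau(D_A-\lambda D_B)$ be a scalar pencil with $|\mu(\lambda)|\ge\sigma^2$ for $|\lambda|\le\rho$, and let $u,v$ be uniformly distributed unit vectors in $\mathbb C^n$. Then, with probability at least
\[
1-6n\,(n\sigma+\rho\sigma^3/\varepsilon),
\]
the pencil $P_\varepsilon+\mu\,uv^*$ is regular and has no eigenvalue with $|\lambda|\le\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the minors of $P(\lambda)$ for $|\lambda|\le1$. Without the term $\sigma e_{2m+1}e_{m+2}^\top$, the bipartite graph of the nonzero entries has no cycle. Each minor then has at most one nonzero term, of modulus at most one. By linearity in the omitted term, all minors of $P(\lambda)$ have modulus at most $1+\sigma\le1.1$.

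1) We work on the unit circle and write $\|\cdot\|_2$ for the $L^2$ norm with respect to normalized arc length. Put $\eta=2n\varepsilon\le\sigma^2/50$. The moduli of the entries of $\wh P(\lambda)-P(\lambda)$ have a sum $\Sigma\le\sqrt2\,n\varepsilon$, so the moduli of its minors of order $j$ sum to at most $\Sigma^j/j!$. Expanding the determinant of a sum, we find that corresponding entries of $\adj\wh P$ and $\adj P$ differ by at most $1.1(e^\Sigma-1)\le\eta$.

Since $\wh P\in\cS(P)$, we can write $\adj\wh P=(-1)^d\,\wh g\,\wh h\wh f^\top$. Here $\wh h$ and $\wh f$ are null vectors of degree $m$ without zeros, and the roots of the polynomial $\wh g$ are eigenvalues of $\wh P$. The entries $(n,n)$ and $(1,n)$ give
\begin{equation}\label{eq:entries}
|\wh g\,\wh h_n\wh f_n-\lambda^{2m}g|\le\eta,\qquad
|\wh g\,\wh h_1\wh f_n-\sigma\lambda^mg|\le\eta.
\end{equation}
As $0.9\le|g|\le1.1$, it follows that $\wh h_n\ne0$ and
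\[
|\wh h_1-\sigma\lambda^{-m}\wh h_n|\le\frac{(1+\sigma)\eta}{0.9-\eta}\,|\wh h_n|\le1.23\,\eta\,|\wh h_n|.
\]
Write $\lambda^{-m}\wh h_n=c+\xi$, where $\xi$ is a combination of $\lambda^{-1},\dots,\lambda^{-m}$. Since $\wh h_1$ contains no negative powers, Parseval's identity yields
\[
\sigma\|\xi\|_2\le1.23\,\eta\,(|c|^2+\|\xi\|_2^2)^{1/2}.
\]
Thus $c\ne0$, and after scaling to $c=1$ we have $\|\xi\|_2\le\theta:=1.25\,\eta/\sigma$. In the same way, the entry $(n,d)$ gives $\lambda^{-m}\wh f_n=1+\zeta$ with $\|\zeta\|_2\le\theta$. The scaling factors are absorbed into $\wh g$.

Note that $\theta\le\sigma/40$, $\theta^2\le\eta/32$, and $|\xi|,|\zeta|\le\sqrt m\,\theta\le1/400$. So $\psi=\xi+\zeta+\xi\zeta$ satisfies $|\psi|\le0.006$ and $\|\psi\|_2\le2.01\,\theta$. By \eqref{eq:entries}, $\wh g(1+\psi)=g+q$ with $|q|\le\eta$, and hence
\[
\wh g-g=\frac{q-g\psi}{1+\psi}=-g(\xi+\zeta)-g\xi\zeta+\frac{g\psi^2+q}{1+\psi}.
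\]
The first expression gives $\|\wh g-g\|_2\le0.06\,\sigma$. In the second we take the mean over the circle. The function $\lambda^{m+1}(\xi+\zeta)$ has only positive powers, so the mean of $g(\xi+\zeta)$ has modulus at most $2\sigma\theta$. Therefore
\[
|\wh g(0)|\le2\sigma\theta+6\theta^2+1.01\,\eta\le4\eta.
\]
On the circle $|\lambda|=t:=5\eta/\sigma\le\sigma/10$, the Cauchy--Schwarz inequality now gives
\[
|\wh g-g|\le4\eta+\frac{0.06\,\sigma t}{\sqrt{1-t^2}}<0.9\,\sigma t\le|g|.
\]
By Rouch\'e's theorem, $\wh g$ has a root of modulus less than $t=10n\varepsilon/\sigma$.

2) Let $|\lambda|\le\rho$. Then $|g|\le1.5\rho\sigma\le\sigma$ and $\|h\|\,\|f\|\le2\sigma^2$. By \eqref{eq:adj},
\[
\|\adj P\|\le3\rho\sigma^3,\qquad |\det P_\varepsilon|=\varepsilon\sigma^2|g|\le\varepsilon\sigma^3.
\]
Write $\adj P_\varepsilon=\adj P+\varepsilon M$. Up to sign, $M_{nn}$ is the determinant of $T-\lambda I$ without its last row and first column. This matrix is unit lower triangular, so $|M_{nn}|=1$. Every other entry of $M$ is zero or, up to sign, a minor of $P$ that uses row $n$ or column $n$. Its modulus is therefore at most $1.1\sigma$. Thus $|v^*Mu|\ge|u_nv_n|-2n\sigma$.

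From $\det(P_\varepsilon+\mu uv^*)=\det P_\varepsilon+\mu\,v^*(\adj P_\varepsilon)u$ we obtain
\[
\frac{|\det(P_\varepsilon+\mu uv^*)|}{\varepsilon|\mu|}\ge|u_nv_n|-\delta,\qquad
\delta=3n\sigma+3\rho\sigma^3/\varepsilon.
\]
The determinant can only vanish in the disk if $|u_n|^2\le\delta$ or $|v_n|^2\le\delta$. We may assume $\delta\le1$, and then each of these events has probability $1-(1-\delta)^{n-1}\le n\delta$.
\end{proof}

\begin{example}
Take $m=6$ and $\sigma=10^{-6}$. Then $P$ is $20\times20$, and its nonzero eigenvalues have modulus $0.1$. Suppose we are given $P_\varepsilon$ with $\varepsilon=10^{-16}$. By part 1, applied with $2\varepsilon$, every pencil within $10^{-16}$ of the data that has the correct minimal indices has an eigenvalue of modulus at most $4\cdot10^{-8}$.

Now use complex random $u,v$ and the default parameters of \cite{HMP1}, which are $\tau=10^{-2}$ and $D_A,D_B\in[1,2]$. By part 2, with probability above $0.93$ the completed pencil has no eigenvalue of modulus at most $0.05$. This holds in exact arithmetic, so no rule for separating true from fake eigenvalues can repair it.

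More generally, let $\sigma=2^{-m}$, $\varepsilon=n^2\sigma^3$, and $m\to\infty$, so that $n=O(\log(1/\varepsilon))$. The data and the minimal indices then determine the eigenvalue $0$ to within $20n^{5/3}\varepsilon^{2/3}$. With the same parameters, and with probability $1-O(1/n)$, all eigenvalues of the completed pencil are more than $1/4$ away from it.
\end{example}

\section{Conclusions}\label{sec:concl}
For a simple finite eigenvalue, the best rank-completing perturbation can raise the structured condition number to the power $p$ in \eqref{eq:p}, and to no higher power. A different choice of $U$ and $V$, a more general perturbation of the same rank, projection, augmentation, and averaging do not avoid this loss. A method that improves on $\kw$ must respond to perturbations that vanish at the eigenvalue.

Proposition~\ref{prop:methods} attains $\ks$ through a nearest pencil with the given minimal indices. We have not shown that this can be done efficiently in floating point arithmetic, and we do not claim that staircase algorithms attain $\ks$. We also leave open the growth of $c_0$ with the size of the pencil and the corresponding exponents for multiple eigenvalues.

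\end{document}
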